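# AN ELEMENTARY PROOF OF THE MARRON–RUPPERT THEOREM ON BOUNDARY BIAS IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Marron and Ruppert estimate a density on $[0,1]$ by transforming the data, applying a reflected kernel estimator, and transforming back. Their main theorem assumes a density with two bounded derivatives, a symmetric and compactly supported Lipschitz kernel, and a bandwidth of order $n^{-1/5}$. The transformation is estimated, within a smooth parametric family, to within $O_P(n^{-1/5})$ of one that flattens the density at both endpoints. The conclusion is that the pointwise error is $O_P(n^{-2/5})$, up to and including the boundary. Their proof handles the randomness of the transformation by empirical process theory. We prove the same theorem from one integration by parts, the variance of a binomial count, and a first-order Taylor expansion. The argument gives a finite-sample inequality that holds simultaneously for all transformations with three uniformly bounded derivatives and slope uniformly bounded away from zero. We also give short proofs of their result on quartic transformations and of their almost sure comparison theorem.

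*Key words and phrases:* Data-dependent transformations, integration by parts, kernel density estimation, pointwise rates of convergence, reflection.

**1. Introduction.** A kernel estimator of a twice differentiable density $f$ on $[0,1]$, with bandwidth $h$, has bias of order $h^2$ in the interior. Near an endpoint where $f'\ne0$ its bias is of order $h$, even after the reflection correction of Schuster (1985). Marron and Ruppert (1993), hereafter MR, remove this term by first transforming the data so that their density is flat at both endpoints. The main theorem of MR, their Theorem 4, says that a sufficiently accurate estimate of such a transformation restores the interior rate of convergence at the boundary.

The difficulty is that one sample is used both to choose the transformation and to compute the estimate, so the estimate is not an average of independent terms. MR compare it with the estimate based on the limiting transformation. They make the comparison uniform over a neighborhood of that limit by means of covering numbers and Theorem 37 of Pollard (1984, p. 34).

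This article shows that the comparison can be omitted. Under common bounds on their slopes, all transformations give weight functions that live on the same interval of length $O(h)$ and have derivative $O(h^{-2})$. After an integration by parts, their stochastic errors are therefore all bounded by one random variable, in which the transformation does not appear. That variable is an integral of absolute centered binomial proportions, and its second moment can be bounded in a line.

Section 2 defines the estimator and states the resulting inequality. Section 3 states the theorem of MR under its original hypotheses. Section 4 treats two companion results of MR, which are not needed for the main theorem. Section 5 discusses earlier work. The proofs are in the Appendix, and the first two of them make up the entire proof of the main theorem.

**2. The estimator and an error bound.** The following assumptions, which are those of MR, hold throughout. The observations $X_1,\dots,X_n$ are independent, with a density $f$ that is supported on $[0,1]$ and has two bounded derivatives there. The kernel $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and is Lipschitz on the line, with constant $L$. A *transformation* is a three times continuously differentiable function $g$ on $[0,1]$ with $g(0)=0$, $g(1)=1$ and $g'>0$. Derivatives at the endpoints are one-sided.

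For $h\le 1/2$, the estimator of MR is $\hat f(x;g)=n^{-1}\sum_{i=1}^n w_g(X_i)$, where

$$
w_g(t)=\frac{g'(x)}{h}\left\{K\Big(\frac{g(t)-g(x)}{h}\Big)+K\Big(\frac{g(t)+g(x)}{h}\Big)+K\Big(\frac{2-g(t)-g(x)}{h}\Big)\right\}. \tag{2.1}
$$

The second and third terms are the reflections at 0 and 1. Put $\bar f(x;g)=\int_0^1 w_g(t)f(t)\,dt$. This is the mean of $\hat f(x;g)$ when $g$ is not random.

For $M\ge1$, let $\mathcal G_M$ be the class of all transformations with

$$
1/M\le g'\le M,\qquad |g''|\le M,\qquad |g'''|\le M .
$$

We measure the failure of $g$ to flatten the density at the endpoints by

$$
d(g)=\max_{e\in\{0,1\}}|f'(e)g'(e)-f(e)g''(e)| .
$$

The letter $C$ denotes constants that depend only on $M$, $K$ and the bounds on $f$, $f'$ and $f''$.

**Theorem 1.** *Let $x\in[0,1]$ and $0<h\le 1/(2M)$. There is a random variable $R$ with $\mathbf E R^2\le C/(nh)$ such that, for every sample and every $g\in\mathcal G_M$,*

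$$
|\hat f(x;g)-f(x)|\le R+C\{h^2+h\,d(g)\}. \tag{2.2}
$$

Since the same $R$ serves for all $g\in\mathcal G_M$, the transformation in (2.2) may depend on the data in any way.

**3. Estimated transformations.** Let $\{g_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^k$, be a family of transformations, and let $\theta_0\in\Theta$. MR impose two conditions.

**Condition 1.** *For some $K_1>0$, $\|g_\theta^{(j)}-g_{\theta_0}^{(j)}\|_\infty\le K_1\|\theta-\theta_0\|$ for $j=1,2,3$ and all $\theta\in\Theta$.*

**Condition 2.** *At each endpoint $e\in\{0,1\}$, the vector $(g_{\theta_0}'(e),g_{\theta_0}''(e))$ is a positive multiple of $(f(e),f'(e))$.*

Here and below, sequences $\{x_n\}$ are nonrandom. They may approach an endpoint at any speed.

**Theorem 2** (Theorem 4 of MR). *Let $h=C_0n^{-1/5}$ with $C_0>0$, and suppose that Conditions 1 and 2 hold. If $\theta_n$ is a random element of $\Theta$ with $\theta_n=\theta_0+O_P(h)$, and in particular if $\theta_n\equiv\theta_0$, then*

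$$
\hat f(x_n;g_{\theta_n})=f(x_n)+O_P(n^{-2/5})\quad\text{for every sequence }\{x_n\}\subset[0,1].
$$

Theorem 1 gives more than this. The transformations need not belong to a parametric family, and they need not converge.

**Corollary.** *Let $h=C_0n^{-1/5}$, and let $g_n$ be random transformations with $\Pr\{g_n\in\mathcal G_M\}\to1$ for some $M$.*

*(a) The relation $\hat f(x_n;g_n)=f(x_n)+O_P(n^{-2/5})$ holds for every sequence $\{x_n\}\subset[0,1]$ if and only if $d(g_n)=O_P(h)$.*

*(b) If $g_n\in\mathcal G_M$ always and $\mathbf E\,d(g_n)^2=O(h^2)$, then $\sup_x\mathbf E\{\hat f(x;g_n)-f(x)\}^2=O(n^{-4/5})$.*

**4. Quartic transformations and an almost sure comparison.** Algorithm D of MR constructs $g_n$ from a number of bins $m$, a pilot bandwidth $h_1$ and a fixed threshold $\gamma\ge0$.

(1) Form the histogram density estimate on $m$ equal bins, with centers $z_j=(j-1/2)/m$.

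(2) At each endpoint, fit a least-squares line to the heights of the $N=\lfloor mh_1+1/2\rfloor$ nearest bins. Record its value and slope at that endpoint. If the value is not positive, truncate the pair to values that are possible for a density.

(3) Let $q_n$ be the cubic with these endpoint values and slopes. If its minimum on $[0,1]$ is below $\gamma$, add the constant that raises the minimum to $\gamma$.

(4) Put $g_n(x)=\int_0^xq_n\big/\int_0^1q_n$.

MR write the right-hand line as $b_2^*+b_3^*z$, but use $b_2^*$ to estimate $f(1)$. Step (2) accordingly reads it as $b_2^*+b_3^*(z-1)$.

**Condition 3.** *The cubic $q_0$ that has the same values and slopes as $f$ at 0 and 1 satisfies $\min_{[0,1]}q_0>\gamma$.*

**Theorem 3** (Theorem 5 of MR). *Let $h$ and $h_1$ be fixed positive multiples of $n^{-1/5}$, let $m=m_n$ be such that $N\ge2$, and suppose that Condition 3 holds. Then Algorithm D gives $\hat f(x_n;g_n)=f(x_n)+O_P(n^{-2/5})$ for every sequence $\{x_n\}\subset[0,1]$.*

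The proof of Theorem 2 bypasses the comparison on which MR rely, their Theorem 1. That result is of interest in itself, and it too follows from an integration by parts. For a sequence $\{x_n\}\subset[0,1]$, let

$$
V_n(g)=\{\hat f(x_n;g)-\bar f(x_n;g)\}/g'(x_n)
$$

be the centered estimate on the transformed scale.

**Theorem 4.** *Let $h=C_0n^{-1/5}$, let $g_0$ be a transformation, and let $0\le\Delta_n=o((\log n)^{-1/2})$. Then, with the supremum taken over transformations $g$,*

$$
\sup_{\|g'-g_0'\|_\infty\le\Delta_n}|V_n(g)-V_n(g_0)|=o\big((nh)^{-1/2}\big)\quad\text{almost surely.}
$$

Theorem 1 of MR is this conclusion for the smaller class $\{g_\theta:\|\theta-\theta_0\|\le(\log n)^{-1/2-\epsilon}\}$, $\epsilon>0$, under Condition 1. It follows on taking $g_0=g_{\theta_0}$ and $\Delta_n=K_1(\log n)^{-1/2-\epsilon}$.

**5. Related work and concluding remarks.** The estimator, the idea of flattening the density before reflecting, and the statements of Theorems 2 and 3 are due to MR. The bias calculation below is a shortened form of theirs. MR model their empirical process argument on one of Ruppert and Cline (1994), whose iterated transformation estimator was analyzed further by Hössjer and Ruppert (1995). Zhang, Karunamuni and Jones (1999) and Karunamuni and Alberts (2005) study other boundary corrections that combine reflection with an estimated transformation. We know of no later proof of Theorem 2 itself.

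Integration by parts is a classical tool in this subject. Nadaraya (1965) and Schuster (1969) used it to bound the stochastic error of a kernel estimate by $h^{-1}$ times the Kolmogorov distance. Here that would give only $O_P(n^{-3/10})$. Stute (1982) used the local oscillations of the empirical process to obtain rates uniform in $x$, which carry a logarithmic factor. Our proof applies the same device on a single window. Because $K$ is Lipschitz, it needs only the integral of the absolute empirical process over that window, and not its maximum.

Handling a random tuning parameter by a result uniform in that parameter is also familiar; see Krieger and Pickands (1981) and Einmahl and Mason (2005) for bandwidths. The maximum over signs in the proof of Theorem 4 is the device behind the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Appendix A.6).

Two standard methods could replace Pollard's theorem in the argument of MR. One is a maximal inequality for classes that are Lipschitz in a parameter (van der Vaart, 1998, Chapter 19), which rests on chaining. The other places a fine grid on $\Theta$, applies Bernstein's inequality to the difference between the estimates at each grid point and at $\theta_0$, and bounds the discretization error. The proof of Theorem 2 given here needs no discretization, no maximal or exponential inequality, and no comparison of two estimates. Its probabilistic content is a binomial variance and Markov's inequality.

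Like the theorem of MR, our rates are pointwise, and we make no claim about $\sup_x|\hat f(x;g_n)-f(x)|$. We have not revisited their comparison of biases (their Theorem 2) or their results on densities with poles.

## APPENDIX—Proofs of Theorems 1–4 and the Corollary

Let $P$ be the law of $X_1$, let $P_n$ be the empirical measure, and put $\nu=P_n-P$.

**Proof of Theorem 1.** Replacing $X_i$, $x$ and $g(t)$ by $1-X_i$, $1-x$ and $1-g(1-t)$ preserves the estimate, the class $\mathcal G_M$ and the value of $d$. We may therefore take $x\le1/2$. Then $1-g(x)\ge1/(2M)\ge h$, so the third term of (2.1) is zero.

*Stochastic error.* Put $a=\max(0,x-Mh)$ and $b=x+Mh\le1$. Since

$$
g(t)+g(x)\ge|g(t)-g(x)|\ge|t-x|/M,
$$

the function $w_g$ vanishes on $[0,1]\setminus[a,b)$. It is Lipschitz, with $|w_g'|\le2LM^2h^{-2}$ almost everywhere. Writing $w_g(s)=-\int_s^bw_g'(t)\,dt$ for $s\in[a,b]$ and integrating against $\nu$, we get

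$$
|\hat f(x;g)-\bar f(x;g)|=\Big|\int_a^bw_g'(t)\,\nu[a,t]\,dt\Big|\le\frac{2LM^2}{h^2}\int_a^b|\nu[a,t]|\,dt=:R. \tag{A.1}
$$

The variable $R$ does not involve $g$. The count $nP_n[a,t]$ is binomial, so $\mathbf E(\nu[a,t])^2\le P[a,b]/n\le Ch/n$. By the Cauchy–Schwarz inequality,

$$
\mathbf ER^2\le Ch^{-4}(b-a)^2\,\frac hn\le\frac C{nh}.
$$

*Bias.* Define the transformed density $p$ by $p(g(t))=f(t)/g'(t)$. Then

$$
p'(g(t))=\frac{f'(t)g'(t)-f(t)g''(t)}{g'(t)^3}.
$$

Hence $|p'(0)|\le M^3d(g)$, and one more differentiation gives $|p''|\le C$. Put $y=g(x)$. A change of variables and the symmetry of $K$ give

$$
\bar f(x;g)=g'(x)\int_{-1}^1K(u)\,p(|y+hu|)\,du .
$$

The point $|y+hu|$ lies within $h$ of $y$, and $g'(x)p(y)=f(x)$. Taylor's formula at $y$ therefore yields

$$
\bar f(x;g)-f(x)=g'(x)\,p'(y)\int_{-1}^1K(u)\,(|y+hu|-y)\,du+\rho,\qquad|\rho|\le Ch^2. \tag{A.2}
$$

If $y\ge h$, the integral equals $h\int uK(u)\,du=0$. If $y<h$, it is at most $h$ in absolute value, and $|p'(y)|\le M^3d(g)+Ch$. In both cases (A.1) and (A.2) give (2.2). ∎

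**Proof of Theorem 2.** The function $g_{\theta_0}'$ has a positive minimum, and the first three derivatives of $g_{\theta_0}$ are bounded. By Condition 1, there is an $M$ such that $g_\theta\in\mathcal G_M$ for all $\theta$ near $\theta_0$. Thus (2.2) applies to $g_{\theta_n}$ at $x=x_n$, with probability tending to 1. Condition 2 gives $d(g_{\theta_0})=0$, so by Condition 1

$$
d(g_{\theta_n})\le K_1(\|f\|_\infty+\|f'\|_\infty)\|\theta_n-\theta_0\|=O_P(h).
$$

By Markov's inequality $R=O_P((nh)^{-1/2})$. Every term on the right of (2.2) is then $O_P(n^{-2/5})$. ∎

**Proof of the Corollary.** Part (b) and the sufficiency in (a) follow directly from (2.2). For the necessity, take $x=0$. The integral in (A.2) is then $\kappa h$, where $\kappa=\int|u|K(u)\,du>0$. On the event $g_n\in\mathcal G_M$, (A.1) and (A.2) give

$$
\kappa M^{-2}h\,|f'(0)g_n'(0)-f(0)g_n''(0)|\le|\hat f(0;g_n)-f(0)|+R+Ch^2=O_P(h^2).
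$$

The endpoint 1 is symmetric. ∎

**Proof of Theorem 3.** Put $r=N/m$. Since $|N-mh_1|\le1/2\le N/4$, we have $3r/4\le h_1\le5r/4$, so $r$ is of exact order $n^{-1/5}$. The centers $z_1,\dots,z_N$ have mean $r/2$ and variance

$$
\sigma^2=r^2(1-N^{-2})/12\ge r^2/16 .
$$

The slope fitted at 0 is $b_1^*=n^{-1}\sum_i\psi(X_i)$, where $\psi$ equals $(z_j-r/2)/(r\sigma^2)$ on the $j$th bin for $j\le N$, and is zero elsewhere. This function vanishes outside $[0,r]$ and satisfies

$$
|\psi|\le8r^{-2},\qquad\int\psi(t)\,dt=0,\qquad\int t\,\psi(t)\,dt=1 .
$$

Hence $\operatorname{Var}b_1^*=O(n^{-1}r^{-3})=O(h^2)$, and Taylor's formula gives $\mathbf Eb_1^*=f'(0)+O(r)$. Thus $b_1^*=f'(0)+O_P(h)$. The fitted value at 0 is

$$
b_0^*=\frac{P_n[0,r]}r-\frac{r\,b_1^*}2=f(0)+O_P\big(r+(nr)^{-1/2}\big)=f(0)+O_P(h).
$$

The same bounds hold at 1.

Condition 3 makes $f(0)$ and $f(1)$ positive, so with probability tending to 1 there is no truncation in Step (2). Interpolation is linear in the endpoint values and slopes, so the coefficients of the interpolating cubic are within $O_P(h)$ of those of $q_0$. By Condition 3 again, with probability tending to 1 no constant is added in Step (3).

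The first three derivatives of $g_n$ are therefore uniformly within $O_P(h)$ of those of the transformation $g_0(x)=\int_0^xq_0/\int_0^1q_0$, which has $d(g_0)=0$. It follows that $\Pr\{g_n\in\mathcal G_M\}\to1$ for some $M$, and that $d(g_n)=O_P(h)$. Part (a) of the Corollary applies. ∎

**Proof of Theorem 4.** Choose $M$ so that, for large $n$, every $g$ in the supremum satisfies $1/M\le g'\le M$. We bound a probability for each large $n$ separately, so we may again take $x=x_n\le1/2$. Define $a$ and $b$ as in the proof of Theorem 1. The bounds given there on the support and slope of $w_g$ use only the bounds on $g'$. Thus

$$
V_n(g)-V_n(g_0)=\frac1h\int\phi\,d\nu,\qquad\text{where }\ \phi=\frac{h\,w_g}{g'(x)}-\frac{h\,w_{g_0}}{g_0'(x)}
$$

vanishes outside $[a,b)$ and has $|\phi'|\le4LM/h$ almost everywhere.

To bound $\phi$ itself, put $\delta=g-g_0$ and let $t\in[a,b]$. Then $|\delta(t)-\delta(x)|\le Mh\Delta_n$. The terms reflected at 0 vanish unless $x<Mh$, and in that case $|\delta(t)+\delta(x)|\le3Mh\Delta_n$ because $\delta(0)=0$. Hence $|\phi|\le4LM\Delta_n$.

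Cut $[a,b)$ into $J=\lceil\log n\rceil$ intervals $[t_j,t_j+\ell)$ of equal length $\ell\le2Mh/J$. On each of them,

$$
\int_{[t_j,t_j+\ell)}\phi\,d\nu=\phi(t_j+\ell)\,\nu[t_j,t_j+\ell)-\int_0^\ell\phi'(t_j+s)\,\nu[t_j,t_j+s)\,ds .
$$

Define

$$
S(s)=\sum_{j=1}^J\big|\nu[t_j,t_j+s)\big|,\qquad T=\frac12S(\ell)+\frac1{2\ell}\int_0^\ell S(s)\,ds .
$$

Summing over $j$ gives, for all $g$ in the supremum at once,

$$
|V_n(g)-V_n(g_0)|\le Ch^{-1}(\Delta_n+J^{-1})\,T. \tag{A.3}
$$

For fixed $s\in[0,\ell]$, the variable $nS(s)$ is the largest of the $2^J$ sums $\sum_i\{\xi(X_i)-\mathbf E\xi(X_i)\}$ with $\xi=\sum_j\pm\mathbf 1_{[t_j,t_j+s)}$. Each such $\xi$ has $|\xi|\le1$ and $\mathbf E\xi(X_1)^2\le Ch$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have

$$
\mathbf Ee^{\lambda\xi(X_1)}\le\exp\{\lambda\mathbf E\xi(X_1)+C\lambda^2h\}\qquad(0<\lambda\le1).
$$

By independence, $\mathbf Ee^{\lambda nS(s)}\le2^Je^{C\lambda^2nh}$. Since $T$ is an average of the variables $S(s)$, Jensen's inequality gives the same bound for $\mathbf Ee^{\lambda nT}$.

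Take $\lambda=\{J/(nh)\}^{1/2}$, which is at most 1 for large $n$. With the same constant $C$, Markov's inequality gives

$$
\Pr\{T>(C+3)(Jh/n)^{1/2}\}\le e^{-2J}\le n^{-2}.
$$

By the Borel–Cantelli lemma, the right side of (A.3) is almost surely

$$
O\big\{(\Delta_nJ^{1/2}+J^{-1/2})(nh)^{-1/2}\big\}=o\big((nh)^{-1/2}\big).\qquad∎
$$
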